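# A Cube-Root Barrier for Localizing Regression Changes from Centered Nadaraya–Watson Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to locate a change in a regression function is to fit one curve to the whole sample and search the residuals. We ask how accurately this can be done by an arbitrary function of the centered, in-sample Nadaraya–Watson residuals. We consider Lipschitz regression functions, a positive Lipschitz design density on $[0,1]^q$, and one change in the middle half of the sample. The change has mean squared size at least $\Delta$, where $\Delta$ is below a small constant.

For $q=1$, bandwidth $n^{-1/3}$ and fixed $\Delta$, the minimax localization error has order $n^{1/2}$ if the noise variance is constant and known. It has order $n^{2/3}$ if the variance is constant and unknown, and order $n$ if the noise law may change. The paired data give bounded error in all three cases.

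For uniform design and compactly supported kernels, we obtain the exact order in $n$, $\Delta$ and the bandwidth $h$ in every dimension, provided $h\to0$ and $nh^{2q}/\log^4n\to\infty$. The $n^{2/3}$ rate is attained by a CUSUM-of-squares estimator that is snapped to the midpoint of the sample.

## 1 Introduction

Suppose we observe pairs $(x_t,y_t)$, $t=1,\dots,n$, and the conditional expectation of $y_t$ changes from $f_0$ to $f_1$ at time $\tau=n\rho$. Nie and Nicolae [14] proposed kernel scans for this problem. In their Appendix A they also study a simpler method, RKCE, which fits a single Nadaraya–Watson curve and passes the residuals to a univariate change point procedure.

Their Theorem A.1 gives the limiting law of one residual. With $Z=f_1(X)-f_0(X)$, it is the law of $(\rho-1)Z+\epsilon$ before the change and of $\rho Z+\epsilon'$ after it. They note that the two laws can coincide, for instance when $\rho=1/2$, $Z$ is symmetric and the noise law is constant. They conclude that residuals cannot solve the problem in that case. Otherwise, the accuracy depends on which univariate procedure is applied.

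We ask how accurate the best such procedure is, given that a change has occurred. The answer depends on what is known about the noise. For $q=1$, $h=n^{-1/3}$ and small fixed $\Delta$, under the assumptions of Section 5, the minimax errors have the following orders.

| Noise | Centered residuals | Paired data |
|---|---|---|
| constant, known variance | $n^{1/2}$ | $O(1)$ |
| constant, unknown variance | $n^{2/3}$ | $O(1)$ |
| law may change at $\tau$ | $n$ | $O(1)$ |

With constant noise, the blind spot of [14] therefore does not prevent consistent localization. It occurs only near the midpoint, so the absence of a pattern reveals the location. The hardest changes lie about $n^{2/3}$ observations from the midpoint, and they rule out estimating $\rho$ uniformly faster than $n^{-1/3}$.

Fitted residuals are dependent, and a procedure could exploit this. Our lower bounds thus require a total variation approximation of the whole residual vector, which we prove as Theorem 5.3.

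## 2 Problem Statement

This section defines the model and the estimators under study. Let $x_1,\dots,x_n$ be i.i.d. from $F_X$ on $\mathcal X=[0,1]^q$, and let $X$ be a generic draw. We observe

$$y_t=f_0(x_t)+\epsilon_t\quad(t\le\tau),\qquad y_t=f_1(x_t)+\epsilon_t\quad(t>\tau).$$

The errors are independent of each other and of the covariates. They have law $F^0_\epsilon$ up to time $\tau$ and $F^1_\epsilon$ afterwards. Write $\rho=\tau/n$ and $g=f_1-f_0$.

Let $\mathcal P_3(\Delta)$ be the class of models in which

- $1/4\le\rho\le3/4$;
- $f_0,f_1$ are 1-Lipschitz and bounded by 1, and $\mathbb Eg(X)^2\ge\Delta$;
- both noise laws have mean zero and fourth moment at most 10.

Let $\mathcal P_2(\Delta)$ be the subclass in which the two noise variances are equal. Let $\mathcal P_1(\Delta)$ be the subclass in which both equal 1.

With $K_h(x)=h^{-q}K(x/h)$, the residuals and centered residuals are

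$$\hat\epsilon_t=y_t-\frac{\sum_jK_h(x_t-x_j)y_j}{\sum_jK_h(x_t-x_j)},\qquad \hat e=\Pi\hat\epsilon,\qquad \Pi=I-\tfrac1n\mathbf 1\mathbf 1^*.$$

A *residual-based estimator* is any measurable, possibly randomized, real-valued function of $\hat e$. This covers every procedure that is unaffected by a common shift of the residuals, including the RKCE scan, rank scans and scans with translation-invariant kernels. The minimax localization error is

$$\mathcal R_j=\inf\Big\{r\ge0:\ \text{some residual-based }\hat\tau\text{ has }\sup_{\mathcal P_j(\Delta)}\mathbb P(|\hat\tau-\tau|>r)\le\tfrac14\Big\}.$$

## 3 Related Work

This section relates our results to earlier work on residual-based change point analysis.

**Power of particular statistics.** The CUSUM and CUSUM-of-squares tests for regression residuals go back to [2]. In linear models, [15] showed that the first has trivial local power against shifts orthogonal to the mean regressor, and that the second has trivial local power against coefficient shifts in general. Non-local power is studied in [4]. These results concern specific tests, whereas our lower bounds concern all residual-based location estimators.

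**Nonparametric residuals.** The papers [13, 16] prove weak convergence of sequential residual empirical processes and use it to test for changes in the error law. Weak convergence controls continuous functionals of such a process, but does not control arbitrary functions of the residual vector. Marking each residual with its covariate restores consistency against changes that the plain CUSUM misses [11], and gives an $O_p(1)$ location error [12]. Our results quantify what is lost when the marks are dropped.

**Techniques.** Our CUSUM lemma follows the standard analysis of least-squares break dates [1], applied to squares as in [8]. Snapping an estimate to a distinguished point is Hodges' construction [17, Chapter 8]. Theorem 5.3 uses the truncated second moment method [9] and decoupling by a random partition [3, 18]. It is similar in spirit to [7], which shows that hiding a permutation makes a dependent vector nearly independent. The coordinates in [7] are independent given the hidden variable, while fitted residuals remain dependent given the covariates.

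## 4 Methodology

This section introduces the estimators that attain the optimal rates. Let $\Delta_g=\mathbb Eg(X)^2$ and suppose the noise variance is a constant $\sigma^2$. Up to small errors, the mean squared residual is

$$\sigma^2+(1-\rho)^2\Delta_g\ \text{ before }\tau,\qquad \sigma^2+\rho^2\Delta_g\ \text{ after }\tau. \tag{1}$$

### 4.1 Known noise variance

When $\sigma^2=1$, the two levels in (1) determine $\rho$. Let $\hat\nu_0$ and $\hat\nu_1$ be the averages of $\hat e_t^2$ over the first and the last $\lfloor n/4\rfloor$ indices. Define

$$\hat\tau_1=\frac{n\hat s_1}{\hat s_0+\hat s_1},\qquad \hat s_j=(\hat\nu_j-1)_+^{1/2}, \tag{2}$$

with $\hat\tau_1=n/2$ if the denominator vanishes.

### 4.2 Unknown noise variance

Let $u=|\rho-1/2|$. The jump in (1) has size $2u\Delta_g$, so a CUSUM of squares locates it with error of order $(u\Delta_g)^{-2}$. Simply guessing $n/2$ has error $nu$. Algorithm 1 chooses between these two answers from the data. For a real sequence $z_1,\dots,z_n$, define

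$$\mathrm{CS}(t)=\sum_{i\le t}z_i-\frac tn\sum_{i\le n}z_i,\qquad \tilde\tau\in\arg\max_t|\mathrm{CS}(t)|,\qquad \hat L=\Big(\frac{|\mathrm{CS}(\tilde\tau)|}{n}+\frac1{\sqrt n}\Big)^{-2}. \tag{3}$$

> **Algorithm 1** Snapped CUSUM of squares.
>
> **input:** centered residuals $\hat e$, constant $\Theta$.
>
> **output:** estimated location $\hat\tau_2$.
>
> **computation:** obtain $\tilde\tau$ and $\hat L$ from (3) with $z_t=\hat e_t^2$.
>
> **localization:** if $|\tilde\tau-n/2|\le\Theta\hat L$, return $n/2$; otherwise return $\tilde\tau$.

Neither estimator uses $\Delta$.

## 5 Theoretical Results

This section states the lower and upper bounds. We use three assumptions.

**Assumption 1.** *$F_X$ has a Lipschitz density $p$ on $\mathcal X$ that is bounded away from zero.*

**Assumption 2.** *$K$ is an even, continuous probability density on $\mathbb R^q$ with $K(0)>0$, finite second moment and integrable Fourier transform.*

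**Assumption 3.** *The bandwidth is deterministic, $h\to0$, and $nh^{2q}/\log^4n\to\infty$.*

The Gaussian and product Epanechnikov kernels satisfy Assumption 2. Unless indicated otherwise, constants depend only on $q,p,K$.

**Theorem 5.1** (Lower bounds)**.** *Under Assumptions 1–3 there are $c,\Delta_0>0$ such that the following hold for all large $n$ and all $\Delta\in(0,\Delta_0]$.*

*(1) $\mathcal R_1\ge c\min\{n,\sqrt n/\Delta\}$, even if the noise is known to be $N(0,1)$.*

*(2) $\mathcal R_2\ge c\min\{n,(n/\Delta)^{2/3}\}$, even if it is known that $F^0_\epsilon=F^1_\epsilon$.*

*(3) $\mathcal R_3\ge cn$.*

*(4) If $F_X$ is uniform and $K$ has compact support, then $\mathcal R_1\ge c\min\{n,nh^2/\Delta\}$, again with $N(0,1)$ noise.*

*Proof.* See Section A.1. □

**Theorem 5.2** (Upper bounds)**.** *Suppose Assumptions 1–3 hold and fix $\alpha\in(0,1)$. There are constants $\Theta,C$, depending also on $\alpha$, such that for all large $n$ each bound below holds with probability at least $1-\alpha$, uniformly over the stated class.*

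*(1) On $\mathcal P_1(\Delta)$, $\ |\hat\tau_1-\tau|\le C(\sqrt n+nh^2)/\Delta$.*

*(2) On $\mathcal P_2(\Delta)$, $\ |\hat\tau_2-\tau|\le C\{(n/\Delta)^{2/3}+nh^2/\Delta\}$.*

*(3) On $\mathcal P_3(\Delta)$ with $\Delta$ fixed, an estimator that uses the pairs $(x_t,y_t)$ has error at most a constant $C_\Delta$.*

*Proof.* See Section A.2. □

Since $\mathcal R_1\le\mathcal R_2\le\mathcal R_3\le n$, the two theorems combine as follows.

**Corollary 5.1.** *Suppose Assumptions 1–3 hold, $F_X$ is uniform and $K$ has compact support. Then, uniformly in $\Delta\le\Delta_0$,*

$$\mathcal R_1\asymp n\wedge\frac{\sqrt n+nh^2}{\Delta},\qquad \mathcal R_2\asymp n\wedge\Big\{\Big(\frac n\Delta\Big)^{2/3}+\frac{nh^2}\Delta\Big\},\qquad \mathcal R_3\asymp n.$$

**Remark 5.1.** Fix $\Delta\le\Delta_0$. Under Assumptions 1–3 alone, $\mathcal R_2\asymp n^{2/3}$ whenever $h=O(n^{-1/6})$. This includes the usual choice $h=n^{-1/(4+q)}$ for $q\le2$. Likewise $\mathcal R_1\asymp\sqrt n$ whenever $h=O(n^{-1/4})$.

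The lower bounds rest on the next result, in which the regression function $f_{(t)}$ may vary freely with $t$. Extend $p$ by zero outside $\mathcal X$ and put

$$\bar f=\frac1n\sum_tf_{(t)},\qquad p_h=K_h*p,\qquad \theta=\frac{K_h*(\bar fp)}{p_h},\qquad U_t=y_t-\theta(x_t). \tag{4}$$

We call the independent variables $U_t$ the *oracle residuals*.

**Theorem 5.3** (Joint law of the residuals)**.** *Suppose Assumptions 1–3 hold and fix $\kappa>0$. Let $y_t=f_{(t)}(x_t)+\xi_t+z_t$, where $|f_{(t)}|\le1$, $\mathbb E\xi_t=0$, $z_t\sim N(0,1)$, and all the $x_t,\xi_t,z_t$ are independent. Suppose $\|f_{(t)}-\theta\|_\infty+|\xi_t|\le\kappa$ almost surely for every $t$. Then for all large $n$, uniformly over such models,*

$$\mathrm{TV}\big(\mathcal L(\hat e),\mathcal L(\Pi U)\big)\le C\kappa^{1/6}.$$

*Proof.* See Section A.3. □

**Remark 5.2.** With two change points, uniformly consistent localization fails even for known Gaussian noise. Let $n$ be even, and take a small fixed $g\neq0$ with $g(X)$ symmetric. Set $f_{(t)}=g/2$ on an interval of length $n/2$ and $f_{(t)}=-g/2$ elsewhere. Then $\theta=0$, and the law of $U$ does not depend on the position of the interval. By Theorem 5.3, any two positions give laws of $\hat e$ at small total variation distance.

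## 6 Discussion

In the setting of Theorem 5.1, no choice of univariate procedure brings centered residuals close to the worst-case accuracy of the paired data. The lower bounds do not apply to KCE, KCD or RKCD of [14], whose scans use the covariates directly.

Several cases remain outside our results. We do not treat the extra scalar $n^{-1}\sum_t\hat\epsilon_t$, bandwidths below the range of Assumption 3, or lower bounds for $\Delta>\Delta_0$. The term $nh^2/\Delta$ is shown to be necessary only for uniform design and compactly supported kernels.

## A Technical Proofs

This section proves Theorems 5.1, 5.2 and 5.3. The proof of Theorem 5.3 does not use the other two.

**Notations.** Constants $c,C$ may change from line to line. Symbols introduced within a subsection are local to it. A star denotes the adjoint, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Set

$$k=h^{-q},\qquad T=k\log^2n,\qquad \delta_n=T/\sqrt n.$$

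Assumption 3 says that $\delta_n\to0$. The kernel $K$ is bounded, and is bounded below near the origin, so $c\le p_h\le C$ on $\mathcal X$. Hence $w(x,x')=K_h(x-x')/p_h(x)$ satisfies

$$0\le w\le Ck,\qquad \mathbb Ew(x,X)=1,\qquad \mathbb Ew(X,x')\le C. \tag{5}$$

Let $D_i=n^{-1}\sum_jw(x_i,x_j)$, $D=\mathrm{diag}(D_i)$ and $S_{ij}=w(x_i,x_j)/(nD_i)$, so that $\hat e=\Pi(I-S)y$. By Bernstein's inequality conditional on $x_i$ and a union bound, the event

$$\mathcal E=\big\{\max_i|D_i-1|\le\sqrt{T/n}\big\}$$

has probability tending to one.

### A.1 Proof of Theorem 5.1

*Proof.* Fix $\kappa$ so that the bound in Theorem 5.3 is at most $0.1$. Every model below has $\|f_{(t)}-\theta\|_\infty+|\xi_t|\le C\sqrt\Delta$, so that theorem applies when $\Delta_0$ is small.

Suppose two models in $\mathcal P_j(\Delta)$ have change points $\tau,\tau'$ and laws of $U$ within Hellinger distance $0.2$. Their laws of $\hat e$ are then within $0.4$ in total variation. Le Cam's two-point argument [10] gives

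$$\mathcal R_j\ge|\tau-\tau'|/2. \tag{6}$$

*Three families of models.* Let $Z,Z'$ be independent with law $\frac14\delta_{-1}+\frac14\delta_1+\frac12\mathrm{Unif}[-1,1]$. The laws of $Z$ and $Z+Z'$ dominate $1/8$ times Lebesgue measure on their supports $[-1,1]$ and $[-2,2]$. Their quantile functions are therefore 8-Lipschitz. Composing these with the distribution function of the first coordinate of $X$ gives $C\sqrt\Delta$-Lipschitz functions $g_1,g_2$ with

$$g_1(X)\sim2\sqrt\Delta\,Z,\qquad g_2(X)\sim2\sqrt\Delta\,(Z+Z').$$

Both have mean square at least $\Delta$, since $\mathbb EZ^2=2/3$.

Let $N\sim N(0,1)$ be independent of $Z,Z'$. For $|v_1|,|v_2|\le1/2$, let $Q_{v_1,v_2}$ be the law of

$$2\sqrt\Delta\,\big[(\tfrac12+v_1)Z+(\tfrac12+v_2)Z'\big]+N.$$

Call $u$ *admissible* if $|u|\le1/4$ and $n(1/2+u)$ is an integer. For admissible $u$, take $\rho=1/2+u$, $f_0=-(1-\rho)g$ and $f_1=\rho g$. Then $\bar f=\theta=0$. The laws of $U_t$ in the table follow from the symmetry of $Z$ and $Z'$.

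| Model | $g$ | Noise | $U_t$, $t\le\tau$ | $U_t$, $t>\tau$ |
|---|---|---|---|---|
| $\mathsf A(u)$ | $g_2$ | $N$ | $Q_{-u,-u}$ | $Q_{u,u}$ |
| $\mathsf B(u)$ | $g_1$ | $\sqrt\Delta Z'+N$ | $Q_{-u,0}$ | $Q_{u,0}$ |
| $\mathsf C(u)$ | $g_1$ | $2\rho\sqrt\Delta Z'+N$, then $2(1-\rho)\sqrt\Delta Z'+N$ | $Q_{-u,u}$ | $Q_{u,-u}$ |

For small $\Delta_0$, these models lie in $\mathcal P_1$, $\mathcal P_2$ and $\mathcal P_3$ respectively. In parts (1) and (2) we choose a small $u>0$ with $nu\to\infty$, and admissible $u_1,u_2$ within $1/n$ of $u$ and $2u$.

*Part (1).* Compare $\mathsf A(u_1)$ with $\mathsf A(u_2)$. By Lemma A.1 and subadditivity of $H^2$ over products, the laws of $U$ satisfy $H^2\le Cn\Delta^2u^2$. Take $u=c\min\{1,(\sqrt n\Delta)^{-1}\}$ and apply (6).

*Part (2).* Compare $\mathsf A(u_1)$ with $\mathsf B(u_2)$. There are at most $2nu$ indices between the two change points, and each contributes at most $C\Delta^2u^2$ to $H^2$. At every other index we compare $Q_{\pm u_1,\pm u_1}$ with $Q_{\pm u_2,0}$, all signs being equal. Since $|u_2-2u_1|\le3/n$, Lemma A.1 bounds this contribution by $C\Delta^2(u^4+n^{-2})$. In total,

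$$H^2\le C\Delta^2(nu^3+n^{-1}).$$

Take $u=c\min\{1,(n\Delta^2)^{-1/3}\}$ and apply (6).

*Part (3).* We have $Q_{-u,u}=Q_{u,-u}$, so $U$ has the same law under $\mathsf C(u)$ and $\mathsf C(-u)$. Take the largest admissible $u$.

*Part (4).* We use the smoothing bias to cancel the asymmetry between the two segments. Fix a nonzero smooth odd function $\varphi$ supported in $(-1/4,1/4)^q$, and put

$$\varphi_b=(K_b*\varphi-\varphi)/b^2.$$

Let $(\sigma_{ij})$ be the covariance matrix of $K$. By Taylor's formula, $\varphi_b\to\frac12\sum\sigma_{ij}\partial_i\partial_j\varphi$ in $C^1$ as $b\to0$. The limit is nonzero, because $(\sigma_{ij})$ is positive definite and so the integral of the limit against $\varphi$ is negative. Hence there is $b_0\le1/2$ such that, for $b\le b_0$,

$$\|\varphi_b\|_{C^1}\le C,\qquad \|\varphi_b\|_{L^2}\ge c,\qquad \mathrm{supp}\,K_b\subset[-\tfrac1{12},\tfrac1{12}]^q.$$

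In particular, $\varphi_b$ is odd and supported in $(-1/3,1/3)^q$.

Let $J=\lfloor c\min\{\Delta^{-1/2},h^{-1}\}\rfloor$ with $c$ small, and let $b=Jh\le b_0$. For small $\Delta_0$ and large $n$ we have $J\ge1$. Divide $\mathcal X$ into $J^q$ equal cubes with centers $z$. With $a=\sqrt\Delta/\|\varphi_b\|_{L^2}$ and admissible $|u|\le b^2$, set

$$g(x)=a\sum_z\varphi_b(J(x-z)),\qquad \bar f(x)=\frac{ua}{b^2}\sum_z\varphi(J(x-z)).$$

Take $\rho=1/2+u$, $f_0=\bar f-(1-\rho)g$, $f_1=\bar f+\rho g$ and $N(0,1)$ noise. These functions are bounded by $C\sqrt\Delta$ and are $CJ\sqrt\Delta$-Lipschitz, and $\mathbb Eg(X)^2=\Delta$. So the model lies in $\mathcal P_1(\Delta)$.

On the support of $K_h*\bar f$ we have $p_h=1$. Therefore $\theta=K_h*\bar f=\bar f+ug$, which gives

$$f_0-\theta=-g/2,\qquad f_1-\theta=g/2.$$

As $g(X)$ is symmetric, the $U_t$ are i.i.d. with a law that does not depend on $u$. Finally, $b^2\asymp\min\{1,h^2/\Delta\}$ and $nb^2\ge nh^2\to\infty$. Apply (6) to the two extreme admissible values of $u$. □

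**Lemma A.1.** *If $\Delta\le1/16$, then*

$$H^2(Q_{v_1,v_2},Q_{v_1',v_2'})\le C\Delta^2(|v_1-v_1'|+|v_2-v_2'|)^2,\qquad H^2(Q_{v,v},Q_{2v,0})\le C\Delta^2v^4\quad(|v|\le\tfrac14).$$

*Proof.* Write $Q_{v_1,v_2}=\mathcal L(W+N)$, where $W$ is centered and $|W|\le4\sqrt\Delta\le1$. Its density relative to $N(0,1)$ is $y\mapsto\mathbb E\exp(yW-W^2/2)$, which is at least $\exp(-1/2)$ by Jensen's inequality. Expanding two such densities in Hermite polynomials gives

$$H^2\le\exp(1/2)\sum_{j\ge2}\frac{(\mathbb EW^j-\mathbb EW'^j)^2}{j!}.$$

As a function of $(v_1,v_2)$, the moment $\mathbb EW^j$ has first and second partial derivatives bounded by $j^2(4\sqrt\Delta)^j$. This gives the first bound. The function is also symmetric in $(v_1,v_2)$. Its first-order Taylor polynomial at the origin thus takes the same value at $(v,v)$ and $(2v,0)$, which gives the second bound. □

### A.2 Proof of Theorem 5.2

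Let $\beta=\bar f-\theta$ and $\tilde U_t=U_t-\mathbb E\beta(X)$, so that $\sum_t\mathbb E\tilde U_t=0$. Write $\nu_0$ and $\nu_1$ for $\mathbb E\tilde U_t^2$ before and after the change.

*Proof. Part (1).* Lemmas A.2 and A.3 and Markov's inequality show that, with probability at least $1-\alpha$,

$$|\hat\nu_0-1-(1-\rho)^2\Delta_g|\vee|\hat\nu_1-1-\rho^2\Delta_g|\le\eta:=C(n^{-1/2}+h^2).$$

Then $\hat s_0$ and $\hat s_1$ are within $4\eta/\sqrt{\Delta_g}$ of $(1-\rho)\sqrt{\Delta_g}$ and $\rho\sqrt{\Delta_g}$. If $\eta\le\Delta_g/16$, then (2) gives $|\hat\tau_1-\tau|\le8n\eta/\Delta_g$. Otherwise the trivial bound $n$ suffices.

*Part (2).* By Lemma A.3, we may apply Lemma A.4 to $z_t=\hat e_t^2$ with $\gamma=\nu_1-\nu_0$. Take $\Theta=2b^2$ and work on the event of Lemma A.4, where $|\tilde\tau-\tau|\le bL\le b^2\hat L$.

- If the algorithm returns $n/2$, its error is $|\tau-n/2|\le3b^2\hat L\le3b^3L$.
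- If it returns $\tilde\tau$, then $|\tau-n/2|>b^2\hat L\ge|\tilde\tau-\tau|$.

With $u=|\rho-1/2|$, both cases give

$$|\hat\tau_2-\tau|\le\min\{nu,\ 3b^3\gamma^{-2}\}.$$

By Lemma A.2, $|\gamma|\ge2u\Delta-Ch^2$. If $u\Delta\le Ch^2$, the error is at most $Cnh^2/\Delta$. Otherwise $|\gamma|\ge u\Delta$, and the error is at most

$$(nu)^{2/3}\big(3b^3(u\Delta)^{-2}\big)^{1/3}\le C(n/\Delta)^{2/3}.$$

*Part (3).* Divide $\mathcal X$ into a fixed number of cubes of diameter at most $\sqrt\Delta/4$. Since $\|g\|_\infty\ge\sqrt\Delta$ and $g$ is 2-Lipschitz, there is a cube on which $g$ has constant sign and $|g|\ge\sqrt\Delta/2$. For that cube, the mean of $y_t\mathbf 1\{x_t\in\text{cube}\}$ jumps by at least some $c_\Delta>0$.

Each cube gives an independent sequence with bounded variances. By Doob's inequality and a union bound, Lemma A.4 applies to all these sequences simultaneously. Return $\tilde\tau$ from the cube with the smallest $\hat L$. Its error is at most $b^2\min\hat L\le b^3c_\Delta^{-2}$. □

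**Lemma A.2.** *On $\mathcal P_2(\Delta)$, the numbers $\nu_0,\nu_1$ differ from the two expressions in (1) by at most $Ch^2$.*

*Proof.* Put $\tilde\beta=\beta-\mathbb E\beta(X)$. Then $\tilde U_t-\epsilon_t$ equals $(\tilde\beta-(1-\rho)g)(x_t)$ before the change and $(\tilde\beta+\rho g)(x_t)$ after it. Since $\bar f$ is Lipschitz, $\|\beta\|_\infty\le Ch$. It remains to bound $\mathbb E[g\tilde\beta]=\mathbb E[\tilde g\beta]$, where $\tilde g=g-\mathbb Eg(X)$.

As $K$ is even,

$$\mathbb E[\tilde g\beta]=\frac12\iint_{\mathcal X^2}K_h(x-x')\big(\bar f(x)-\bar f(x')\big)\Big(\frac{\tilde g(x)}{p_h(x)}-\frac{\tilde g(x')}{p_h(x')}\Big)p(x)p(x')\,dx\,dx'.$$

The last bracket is bounded by $C|x-x'|+C|p_h(x)-p_h(x')|$. Assumption 1 gives

$$\int_{\mathbb R^q}|p_h(x)-p_h(x-z)|\,dx\le\int_{\mathbb R^q}|p(x)-p(x-z)|\,dx\le C|z|.$$

Hence $|\mathbb E[\tilde g\beta]|\le C\int K_h(z)|z|^2dz\le Ch^2$. □

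**Lemma A.3.** *For every interval $I\subset\{1,\dots,n\}$, with $J$ ranging over its subintervals,*

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\max_{J\subset I}\Big|\sum_{t\in J}(\hat e_t^2-\mathbb E\tilde U_t^2)\Big|\Big]\le C\sqrt{|I|}.$$

*Proof.* For fixed $x$, let $H_j(x)$ be $w(x,x_j)(y_j-\theta(x))$ minus its expectation. By (4), these expectations sum to zero over $j$. So

$$\hat e=\Pi(\tilde U-D^{-1}N),\qquad N_t=\frac1n\sum_jH_j(x_t).$$

Let $N_t^-$ be the same sum without the term $j=t$. By (5), $\mathbb E(N_t^-)^2\le Ck/n$ and $\mathbb E(N_t-N_t^-)^2\le Ck^2/n^2$.

We claim that, for either $\omega_t\equiv1$ or $\omega_t=\tilde U_t$,

$$\mathbb E\Big(\sum_{t\in J}\omega_tN_t^-\Big)^2\le C\,\frac{|J|^2+|J|k}{n}\le C\,\frac{|J|^{3/2}}{\sqrt n}. \tag{7}$$

For $j\ne t$, write $\omega_tH_j(x_t)=a_{tj}+\tilde a_{tj}$, where $a_{tj}$ is its conditional expectation given $(x_j,y_j)$. The $a_{tj}$ are centered, depend only on observation $j$, and have bounded variance by (5). They contribute $C|J|^2/n$. Each $\tilde a_{tj}$ has variance at most $Ck$, and has conditional mean zero given either of its two observations. Such terms are orthogonal unless their index pairs coincide, so they contribute $C|J|k/n$. This proves (7).

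The average of the $N_t^-$ has $L^2$ norm at most $Cn^{-1/2}$ by (7), and so does the average of the $\tilde U_t$. On $\mathcal E$, replacing $N_t/D_t$ by $N_t^-$ costs at most $CT/n\le Cn^{-1/2}$ in $L^2$. Therefore

$$\hat e_t=\tilde U_t-N_t^-+R_t,\qquad \mathbb E[\mathbf 1_{\mathcal E}R_t^2]\le C/n,$$

and

$$\hat e_t^2-\mathbb E\tilde U_t^2=(\tilde U_t^2-\mathbb E\tilde U_t^2)-2\tilde U_tN_t^-+\big[2\tilde U_tR_t+(R_t-N_t^-)^2\big].$$

Doob's inequality handles the first term. On $\mathcal E$ the bracket has $L^1$ norm at most $Cn^{-1/2}$, so it contributes at most $C|I|/\sqrt n\le C\sqrt{|I|}$.

For the middle term, write each $J$ as a union of dyadic blocks of $I$, with at most two blocks of each length. By (7), the expected largest absolute sum over a block of length $2^j$ is at most $C\sqrt{|I|}\,(2^j/n)^{1/4}$. Summing over $2^j\le|I|$ finishes the proof. □

**Lemma A.4.** *Let $z_t=\nu+\gamma\mathbf 1\{t>\tau\}+d_t$ with $n/4\le\tau\le3n/4$. Suppose that $\mathbb E[\mathbf 1_{\mathcal E}\max_{J\subset I}|\sum_{t\in J}d_t|]\le C\sqrt{|I|}$ for all intervals $I$. Put $L=(|\gamma|+n^{-1/2})^{-2}$. For each $\alpha>0$ there is $b\ge1$ such that, for large $n$, with probability at least $1-\alpha$,*

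$$|\tilde\tau-\tau|\le bL,\qquad L/b\le\hat L\le bL.$$

*Proof.* We have $\mathrm{CS}(t)=-\gamma G(t)+\mathrm{CS}_0(t)$, where $G(t)=t\wedge\tau-t\rho$ and $\mathrm{CS}_0$ is the CUSUM of the $d_t$. The function $G$ is nonnegative, with $3n/16\le G(\tau)\le n/4$ and $G(\tau)-G(t)\ge|t-\tau|/4$.

Choose $b_0$ so that $\max_t|\mathrm{CS}_0(t)|\le b_0\sqrt n$ on $\mathcal E$, except with probability $\alpha/3$. This gives the comparison between $\hat L$ and $L$. If $|\gamma|\le11b_0/\sqrt n$, then $L\ge cn$ and the location bound is trivial.

Otherwise $|\mathrm{CS}(\tau)|>b_0\sqrt n$, so both $\mathrm{CS}(\tau)$ and $\mathrm{CS}(\tilde\tau)$ have the sign of $-\gamma$. It follows that

$$|\gamma|\,|\tilde\tau-\tau|/4\le|\mathrm{CS}_0(\tilde\tau)-\mathrm{CS}_0(\tau)|.$$

By hypothesis, $\mathbb E[\mathbf 1_{\mathcal E}\max_{|t-\tau|\le l}|\mathrm{CS}_0(t)-\mathrm{CS}_0(\tau)|]\le C\sqrt l$. Apply Markov's inequality on each shell $2^jl<|t-\tau|\le2^{j+1}l$ and sum over $j\ge0$. The probability that the last display holds on $\mathcal E$ with $|\tilde\tau-\tau|>l$ is then at most $C/(|\gamma|\sqrt l)$. Take $l$ to be a large multiple of $\gamma^{-2}$, which is comparable to $L$ in this case. □

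### A.3 Proof of Theorem 5.3

*Proof.* We may assume that $\kappa$ is small. Multiplying the responses by $\sqrt2$ changes only constants, so we may also assume that $z_t=\tilde\eta_t+\eta_t$, a sum of two independent standard normals. Put $a=\kappa^{1/3}$ and take $n$ large enough that $\delta_n\le\kappa$.

*Step 1: reduction to a Gaussian mixture.* Write $\mathbf x=(x_1,\dots,x_n)$ and define

$$y^\circ=y-\eta,\qquad V=y^\circ-\theta(\mathbf x),\qquad M=\Pi S,\qquad m=\Pi(\theta(\mathbf x)-Sy^\circ),\qquad W=m+(I-M)\eta.$$

Then $\hat e=\Pi(V+W)$ and $\Pi U=\Pi(V+\eta)$, and $\eta$ is independent of $(V,\mathbf x)$. It suffices to bound

$$\mathbb E\,\mathrm{TV}\big(\mathcal L(W\mid V),N(0,I)\big). \tag{8}$$

Given $(V,\mathbf x)$, we have $W\sim N(m,I-A)$ with $A=M+M^*-MM^*$.

Each $V_i$ is a standard normal plus an independent variable bounded by $\kappa$. By Bayes' formula, the $x_i$ are independent given $V$, with densities $\pi_i$ relative to $F_X$ that satisfy

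$$\lambda_i^{-1}\le\pi_i\le\lambda_i:=\exp(2\kappa|V_i|+\kappa^2). \tag{9}$$

*Step 2: a feature representation.* Call a Hilbert-space-valued map $\chi$ on $\mathcal X$ *regular* if

$$\|\chi(x)\|^2\le Ck\quad\text{for all }x,\qquad \mathbb E\langle\chi(X),v\rangle^2\le C\|v\|^2\quad\text{for all }v. \tag{10}$$

Let $\hat K$ be the Fourier transform of $K$, which is real and even. Define $\phi(x)\in L^2(\mathbb R^q)$ by

$$\phi(x)(\omega)=|\hat K(h\omega)|^{1/2}\big(\cos(2\pi\omega\cdot x)+\sin(2\pi\omega\cdot x)\big).$$

Let $\Sigma$ be multiplication by the sign of $\hat K(h\omega)$. Fourier inversion gives $K_h(x-x')=\langle\phi(x),\Sigma\phi(x')\rangle$. Integrability of $\hat K$ and Plancherel's theorem show that $\phi$ is regular. So are the following maps into $\mathcal H=L^2(\mathbb R^q)^3$:

$$\psi_0=(\phi/p_h,\,-\theta\phi/p_h,\,\phi),\qquad \psi=\psi_0-\mathbb E\psi_0(X).$$

Define $\Psi:\mathcal H\to\mathbb R^n$ by $(\Psi v)_i=n^{-1/2}\langle\psi(x_i),v\rangle$, and define $\Psi_0$ in the same way from $\psi_0$. With $\Omega(v_1,v_2,v_3)=(\Sigma v_3,0,0)$, we have $S=D^{-1}\Psi_0\Omega\Psi_0^*$.

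Next put

$$\zeta_j^0=(y_j^\circ\Sigma\phi(x_j),\,\Sigma\phi(x_j),\,0),\qquad \zeta_j=\zeta_j^0-\mathbb E\zeta_j^0,\qquad \mu=n^{-1/2}\sum_j\zeta_j.$$

For fixed $x$ we have $\langle\psi_0(x),\zeta_j^0\rangle=w(x,x_j)(y_j^\circ-\theta(x))$. By (4), the expectations of these variables sum to zero. Hence

$$m=-\Pi D^{-1}\Psi_0\mu. \tag{11}$$

Finally, set $\ell=\Psi\mu$, $\bar\ell=\mathbb E[\ell\mid V]$ and $B=\mathbb E[\Psi\mid V]$.

*Step 3: two conditionally independent designs.* Let $\mathcal G_0$ and $\mathcal V$ be the events of Lemmas A.5 and A.6, and put

$$\mathcal G=\mathcal G_0\cap\mathcal V\cap\{\|B^*\ell\|\le a,\ |\langle\bar\ell,\ell\rangle|\le a\}.$$

On $\mathcal V$, Lemma A.6(1) gives

$$\mathbb E\big[\|B^*\ell\|^2+\langle\bar\ell,\ell\rangle^2\mid V\big]\le C(\|B\|_{\rm HS}^2+\|\bar\ell\|^2)\le Ca^4.$$

So $\mathbb P(\mathcal G^c)\le Ca^2$ for large $n$. With $r$ as in Lemma A.5, on $\mathcal G$ both $v=m$ and $v=r$ satisfy

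$$\|v\|_\infty\le C\sqrt{T/n},\qquad \|B^*v\|+|\langle v,\bar\ell\rangle|\le Ca. \tag{12}$$

Fix $V\in\mathcal V$. Let $\mathbf x'$ be a conditionally independent copy of $\mathbf x$, and use primes for quantities computed from $(V,\mathbf x')$. Let $\iota$ be the indicator that both copies lie in $\mathcal G$. We write $\|\cdot\|_{L^s}$ for $L^s$ norms conditional on $V$, using the Hilbert–Schmidt norm for operators.

With $\Phi$ as in Lemma A.5, we claim that for $2\le s\le5T$,

$$\|\iota\langle m,m'\rangle\|_{L^s}\le Cas,\qquad \|\iota\,\Phi'^*m\|_{L^s}\le Ca\sqrt s,\qquad \|\iota\,\Phi^*\Phi'\|_{L^s}\le Ca. \tag{13}$$

For the first bound, write

$$\langle m,m'\rangle=-\langle m,\ell'\rangle-\langle r',\ell\rangle+\langle r,r'\rangle.$$

The last term is $O(\delta_n^2)$. For the other two, condition on $\mathbf x$ and on $\mathbf x'$ respectively, and use (12) with Lemma A.6(2).

With $\Psi$ in place of $\Phi$, the remaining two bounds follow from (12) and Lemma A.6(2), (3). By Lemma A.5, replacing $\Psi$ by a block of $\Phi$ changes $\Psi'^*m$ by at most $C\sqrt{T/n}\,\|m\|\le C\delta_n$. It changes $\Psi^*\Psi'$ by at most $C\sqrt{T/n}\sqrt k\le C\delta_n$. This proves (13).

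*Step 4: the truncated second moment.* On $\mathcal G$, let $\Lambda$ be the density of $N(m,I-A)$ relative to $N(0,I)$. Put $\tilde\Lambda=\mathbf 1_{\mathcal G}\min\{\Lambda,\exp T\}$, and let $\mathbb E_0$ denote integration against $N(0,I)$.

We always have $\mathbb E_0\tilde\Lambda\tilde\Lambda'\le\iota\exp T$. If $\|\Phi^*\Phi'\|_{\rm HS}\le c$, Lemma A.7 also gives $\mathbb E_0\tilde\Lambda\tilde\Lambda'\le\exp\Xi$, where

$$\Xi=\iota\big\{|\langle m,m'\rangle|+C(\|\Phi^*\Phi'\|_{\rm HS}^2+\|\Phi'^*m\|^2+\|\Phi^*m'\|^2)\big\}.$$

Let $s_0=\lceil2T\rceil$. By (13), $\|\Xi\|_{L^j}\le Caj$ for $1\le j\le s_0$. For $0\le z\le T$ we have $\exp z\le1+2\sum_{j=1}^{s_0}z^j/j!$. Also, by (13) and Markov's inequality, the event $\iota\|\Phi^*\Phi'\|_{\rm HS}>c$ has conditional probability at most $(Ca)^{s_0}$.

Let $\bar\Lambda$ be the average of $\tilde\Lambda$ over $\mathbf x$ given $V$. For small $a$, these facts give

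$$\mathbb E_0\bar\Lambda^2\le1+2\sum_{j=1}^{s_0}\frac{(Caj)^j}{j!}+\exp(T)(Ca)^{s_0}\le1+Ca.$$

It remains to bound the mass lost by truncation, $\varpi=1-\mathbb E_0\bar\Lambda$. By Lemma A.5(3), on $\mathcal G$,

$$\mathbb E_0[\Lambda\mathbf 1\{\Lambda>\exp T\}]\le\frac{\mathbb E_0[\Lambda\log\Lambda]+1}{T}\le\frac C{\log n}.$$

So $\mathbb E[\varpi\mathbf 1_{\mathcal V}]\le Ca^2$ for large $n$.

The measure $\mathcal L(W\mid V)$ dominates the measure with density $\bar\Lambda$. Its total variation distance from $N(0,I)$ is therefore at most $\mathbb E_0|1-\bar\Lambda|\le\sqrt{Ca+2\varpi}$. Averaging over $V$ bounds (8) by $C\sqrt a=C\kappa^{1/6}$. □

**Lemma A.5.** *There is an event $\mathcal G_0$, determined by $(V,\mathbf x)$ and of probability tending to one, on which the following hold.*

*(1) $m=r-\ell$, where $\|r\|\le C\delta_n$, $\ \|m\|_\infty+\|r\|_\infty\le C\sqrt{T/n}$, and $\|m\|^2\le Ck\log n$.*

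*(2) $A=\Phi\Gamma\Phi^*$, where $\Phi=[\Psi_1,\Psi_2]$, $\ \|\Psi_j-\Psi\|_{\rm op}\le C\sqrt{T/n}$, $\ \|\Phi\|_{\rm op}+\|\Gamma\|_{\rm op}\le C$, and $\|\Phi\|_{\rm HS}^2\le Ck$.*

*(3) $I-A$ is positive definite, and $\mathrm{KL}(N(m,I-A)\,\|\,N(0,I))\le Ck\log n$.*

*Proof.* Put $\bar\psi=n^{-1}\sum_i\psi(x_i)$. Let $\mathcal G_0$ be the subset of $\mathcal E$ on which

$$\|\Psi_0\mu\|_\infty\le\sqrt{T/n},\qquad \|\bar\psi\|\le\sqrt{T/n},\qquad \|\mu\|^2\le k\log n,\qquad \|\Psi_0\|_{\rm op}\le C,$$

and the graph joining $i,j$ whenever $K_h(x_i-x_j)\ge1$ is connected. Each requirement holds with probability tending to one:

- For fixed $x$, the centered variable $\langle\psi_0(x),\zeta_j\rangle$ has $l$-th absolute moment at most $C^lk^{l-1}l!$. Conditional on $x_i$, Bernstein's inequality bounds the sum of the terms $j\ne i$ in $(\Psi_0\mu)_i$ by $C\sqrt{k\log n/n}$, with probability at least $1-n^{-2}$. The terms $j=i$ are all $O(k\log n/n)$ with probability tending to one.
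- By (10), $\mathbb E\|\bar\psi\|^2\le Ck/n$ and $\mathbb E\|\mu\|^2\le Ck$.
- By (10), $\mathbb E\Psi_0^*\Psi_0$ has bounded operator norm, and $\mathbb E\|\Psi_0^*\Psi_0-\mathbb E\Psi_0^*\Psi_0\|_{\rm HS}^2\le Ck^2/n\to0$.
- The graph is connected if every cell of a grid of mesh about $ch$ contains a design point. This fails with probability at most $Ck\exp(-cn/k)$.

(1) Since $\Pi\Psi_0=\Pi\Psi$, equation (11) gives

$$r=m+\ell=n^{-1/2}\langle\bar\psi,\mu\rangle\mathbf 1-\Pi(D^{-1}-I)\Psi_0\mu.$$

So $\|r\|_\infty\le CT/n$. The bounds on $m$ follow directly from (11).

(2) Since $S\mathbf 1=\mathbf 1$, we have $M=\Pi S\Pi=\Psi_1\Omega\Psi_2^*$, where $\Psi_1=\Pi D^{-1}\Psi_0$ and $\Psi_2=\Pi\Psi_0$. Thus $A=\Phi\Gamma\Phi^*$ with

$$\Gamma=\begin{pmatrix}-\Omega\Psi_2^*\Psi_2\Omega^*&\Omega\\ \Omega^*&0\end{pmatrix}.$$

Also $\|\Psi_2-\Psi\|_{\rm op}=\|\bar\psi\|$, $\ \|\Psi_1-\Psi_2\|_{\rm op}\le C\sqrt{T/n}$, and $\|\Psi_0\|_{\rm HS}^2\le Ck$.

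(3) The matrix $S$ is a reversible Markov matrix with weights $d_i=\sum_jK_h(x_i-x_j)\le Cn$. Suppose $\sum d_iv_i=0$ and $\sum d_iv_i^2=1$. Then $\max v-\min v\ge c/n$, and Cauchy–Schwarz along a path in the graph gives

$$\sum_{i<j}K_h(x_i-x_j)(v_i-v_j)^2\ge cn^{-3}.$$

So the eigenvalues of $S$ are real, and all but the trivial one are at most $1-cn^{-3}$.

The matrix $M$ annihilates $\mathbf 1$ and agrees with $S$ modulo constant vectors. Its eigenvalues $\gamma_j$ are therefore those of $S$, with the eigenvalue 1 replaced by 0. By Weyl's inequality [6], $\sum_j|\gamma_j|\le\|\Psi_1\|_{\rm HS}\|\Psi_2\|_{\rm HS}\le Ck$. Hence $I-M$ is invertible, and

$$-\log\det(I-M)\le C\log n\sum_j|\gamma_j|\le Ck\log n.$$

Since $I-A=(I-M)(I-M)^*$, the divergence equals $\frac12(\|m\|^2-\mathrm{tr}A)-\log\det(I-M)$. By part (2), $|\mathrm{tr}A|\le Ck$. □

**Lemma A.6.** *For large $n$ there is an event $\mathcal V$, determined by $V$, with $\mathbb P(\mathcal V^c)\le Ca^2$. On it, $\|B\|_{\rm HS}\le a^2$ and $\|\bar\ell\|\le a^2$, and the following hold for every fixed $v\in\mathbb R^n$ and $2\le s\le5T$.*

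*(1) $\|\langle v,\ell\rangle\|_{L^2}\le C\|v\|$.*

*(2) If $\|v\|_\infty\le C\sqrt{T/n}$, then*

$$\|\langle v,\ell-\bar\ell\rangle\|_{L^s}\le Cs(\|B^*v\|+\delta_n),\qquad \|\Psi^*v\|_{L^s}\le\|B^*v\|+C\sqrt s\,\delta_n.$$

*(3) $\|\Psi^*\Psi'\|_{L^s}\le a^4+C\delta_n$.*

*Proof.* We use the moment form of Talagrand's inequality [5, Proposition 3.1]. If $Y_i$ are independent centered vectors in a separable Hilbert space and $\|Y_i\|\le R$, then for $s\ge2$,

$$\Big\|\sum_iY_i\Big\|_{L^s}\le C\Big[\Big(\sum_i\mathbb E\|Y_i\|^2\Big)^{1/2}+\sqrt s\,\Big(\sup_{\|u\|=1}\sum_i\mathbb E\langle Y_i,u\rangle^2\Big)^{1/2}+sR\Big], \tag{14}$$

with $C$ universal. We call the supremum in (14) the *weak variance*.

*The event.* Let $b_i=\mathbb E[\psi(x_i)\mid V]$. Since $\psi$ is centered, (9) and (10) give $\|b_i\|\le C(\lambda_i-1)$. So $\mathbb E\|b_i\|^2\le C\kappa^2$ and $\mathbb E\|B\|_{\rm HS}^2\le C\kappa^2$. Next,

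$$\bar\ell_i=\frac1n\sum_{j\ne i}\langle b_i,\mathbb E[\zeta_j\mid V_j]\rangle+\frac1n\mathbb E[\langle\psi(x_i),\zeta_i\rangle\mid V_i].$$

Given $V_i$, the terms with $j\ne i$ are independent and centered, each with variance at most $C\|b_i\|^2$. Thus $\mathbb E\|\bar\ell\|^2\le C\kappa^2+Ck^2/n\le C\kappa^2$.

Let $\mathcal V$ be the event on which $\|B\|_{\rm HS}\le a^2$, $\|\bar\ell\|\le a^2$, and

$$\max_i|V_i|\le\log n,\qquad \frac1n\sum_i\lambda_i^2(1+V_i^2)\le C,\qquad \|\mathbb E[\mu\mid V]\|^2\le T.$$

The three displayed conditions hold with probability tending to one. By Markov's inequality, $\mathbb P(\mathcal V^c)\le C\kappa^2/a^4+o(1)\le Ca^2$.

From now on we condition on $V\in\mathcal V$. Then $\zeta_j$ is a function of $x_j$ alone, and (9) and (10) give

$$\|\zeta_j\|\le C\sqrt T,\qquad \frac1n\sum_j\mathbb E\langle\zeta_j,u\rangle^2\le C\|u\|^2,\qquad \mathbb E\langle\psi(x_i),u\rangle^2\le C\lambda_i\|u\|^2. \tag{15}$$

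*Bounds on $\langle v,\ell\rangle$.* Put $|v|_\lambda^2=\sum_i\lambda_iv_i^2$ and write

$$\langle v,\ell\rangle=\langle B^*v,\mu\rangle+\frac1n\sum_iv_i\langle\psi(x_i)-b_i,\zeta_i\rangle+\frac1n\sum_{i\ne j}v_i\langle\psi(x_i)-b_i,\zeta_j\rangle.$$

By (14) and (15), the first two terms, after centering, have $L^s$ norms at most $Cs\|B^*v\|$ and $Cs\|v\|T/n$.

The third term is centered. Let $\sigma_i$ be independent Bernoulli$(1/2)$ variables and put $\mu_\sigma=n^{-1/2}\sum_j(1-\sigma_j)\zeta_j$. The third term is the average over $\sigma$ of

$$4n^{-1/2}\sum_i\sigma_iv_i\langle\psi(x_i)-b_i,\mu_\sigma\rangle.$$

Given $\sigma$ and the $x_j$ with $\sigma_j=0$, this is a sum of independent centered variables. By Jensen's inequality and (14), the third term has $L^s$ norm at most

$$Csn^{-1/2}\|\mu_\sigma\|_{L^s}\big(|v|_\lambda+\sqrt k\|v\|_\infty\big).$$

The vector $\mu_\sigma$ has independent summands and mean $\frac12\mathbb E[\mu\mid V]$. So (14) and (15) give $\|\mu_\sigma\|_{L^s}\le C(\sqrt T+\sqrt s+s\sqrt{T/n})\le C\sqrt T$. Altogether,

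$$\|\langle v,\ell-\bar\ell\rangle\|_{L^s}\le Cs\Big\{\|B^*v\|+\sqrt{T/n}\,\big(|v|_\lambda+\sqrt k\|v\|_\infty\big)\Big\}.$$

For $\kappa\le1/4$ we have $\max_i\lambda_i\le C\sqrt n$, so $|v|_\lambda\le Cn^{1/4}\|v\|$. Taking $s=2$ proves (1). If $\|v\|_\infty\le C\sqrt{T/n}$, then $|v|_\lambda\le C\sqrt T$, which proves the first bound in (2).

*The remaining bounds.* The vector $\Psi^*v-B^*v$ is a sum of $n$ independent centered vectors of norm at most $CT/n$. So (14) gives the second bound in (2).

The operator $\Psi^*\Psi'=n^{-1}\sum_i\psi(x_i)\otimes\psi(x_i')$ has mean $B^*B$, and its summands are independent with Hilbert–Schmidt norm at most $Ck/n$. If $\|H\|_{\rm HS}=1$, two applications of (15) give $\mathbb E\langle\psi(x_i),H\psi(x_i')\rangle^2\le C\lambda_i^2$. The weak variance is thus at most $C/n$. By (14), the centered $L^s$ norm is at most $C(k/\sqrt n+\sqrt{s/n}+sk/n)\le C\delta_n$. This proves (3). □

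**Lemma A.7.** *Let $A=\Phi\Gamma\Phi^*$ and $A'=\Phi'\Gamma'\Phi'^*$ be symmetric, with $I-A$ and $I-A'$ positive definite and all factors bounded in operator norm by $C_0$. Let $\Lambda,\Lambda'$ be the densities of $N(m,I-A)$ and $N(m',I-A')$ relative to $N(0,I)$. There are $c,C$, depending only on $C_0$, such that $\|\Phi^*\Phi'\|_{\rm HS}\le c$ implies*

$$\log\mathbb E_0\Lambda\Lambda'\le\langle m,m'\rangle+C\big(\|\Phi^*\Phi'\|_{\rm HS}^2+\|\Phi'^*m\|^2+\|\Phi^*m'\|^2\big).$$

*Proof.* For small $c$, we have $\|AA'\|_{\rm HS}\le C\|\Phi^*\Phi'\|_{\rm HS}\le1/2$. For $0\le t\le1$, the symmetric matrix

$$(I-tA)^{-1}+(I-A')^{-1}-I=(I-tA)^{-1}(I-tAA')(I-A')^{-1}$$

is invertible. It is positive definite at $t=0$, and hence also at $t=1$. The Gaussian integral therefore converges, and completing the square gives

$$\begin{aligned}\log\mathbb E_0\Lambda\Lambda'={}&-\tfrac12\log\det(I-AA')+m^*(I-A'A)^{-1}m'\\&-\tfrac12m^*(I-A'A)^{-1}A'm-\tfrac12m'^*(I-AA')^{-1}Am'.\end{aligned}$$

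The power series of the logarithm bounds the first term by $|\mathrm{tr}(AA')|+\|AA'\|_{\rm HS}^2\le C\|\Phi^*\Phi'\|_{\rm HS}^2$.

In the other terms, substitute $(I-A'A)^{-1}=I+A'(I-AA')^{-1}A$ and its counterpart with $A,A'$ exchanged. Apart from $\langle m,m'\rangle$, what remains is at most

$$C\big(|m^*A'm|+|m'^*Am'|+\|A'm\|^2+\|Am'\|^2\big)\le C\big(\|\Phi'^*m\|^2+\|\Phi^*m'\|^2\big).\qquad\square$$
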